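# Fractional covering with upper bounds on the variables: Paying only for the support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider covering linear programs $\min\{c^\top x \mid Ax\ge b,\ 0\le x\le u\}$ with $A\ge 0$ and $b,c,u>0$. The $n$ covering constraints are available through an oracle that returns a most-violated one. Garg and Khandekar compute a strictly feasible $\exp(\omega)$-approximation with $O(m\omega^{-2}\log m+\min\{n,\log\log C\})$ calls. Here $m$ is the number of variables and $C$ is the ratio of the largest to the smallest $c_iu_i$.

We show that the factor $m$ can be replaced by the support size of a solution. Given $s$, our deterministic algorithm makes $O(s\omega^{-2}\log(2m/s)+\min\{n,\log\log C\})$ calls and does nearly linear work per call. Its output is strictly feasible and costs at most $\exp(\omega)$ times as much as any feasible solution with at most $s$ non-zero entries. The choice $s=m$ implies the earlier bound, and for small $s$ the bound is sublinear in $m$.

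With time exponential in $s$, the first term drops to $O(s\omega^{-1}\log(2m/(s\omega)))$. This is optimal for deterministic algorithms when $\omega\le 1/64$ and $s\le\omega^2m$. We also show that deterministic algorithms cannot avoid the additive term.

## 1 Introduction

Lagrangian relaxation is a standard way to approximate packing and covering LPs that are too large to write down. It was developed by Shahrokhi & Matula [3], Plotkin et al. [4], Grigoriadis & Khachiyan [5], Garg & Könemann [6] and Fleischer [7], among others. Its cost is measured in calls to an oracle for the constraints. The bounds that we know for general covering LPs either depend on the magnitudes of the entries or are at least linear in the number of variables.

In many applications most variables are zero in an optimum solution. We show that those variables need contribute only a logarithmic factor to the number of calls, even though the algorithm is not told which ones they are.

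The idea is the following. A width-independent method chooses its step from the largest coefficient of the current constraint and charges the step to that variable. Each of the $m$ variables may be charged in this way. We use step sizes that do not depend on the constraint. A variable with a huge coefficient then gains less than a linear estimate predicts. This shortfall matters only on the support of the solution with which we compare ourselves, and it is paid for by adding one step size to each entry of that support. If the support has size $s$, we can afford steps of size about $\omega/s$.

### 1.1 Our contribution and previous work

We study the LP

$$\min\{c^\top x \mid Ax\ge b,\ 0\le x\le u\}, \tag{1}$$

where $A\in\mathbb R_+^{n\times m}$ and $n\ge1$. We take $b$, $c$ and $u$ to be positive, which is the form to which Garg & Khandekar [1] reduce the problem. Write $[k]=\{1,\dots,k\}$ and let $A_j$ be row $j$ of $A$. The algorithm knows $c$ and $u$, and it learns about $A$ and $b$ only from the following oracle:

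$$\text{given } x\in\mathbb R^m_+,\ \text{return } (A_j,b_j) \text{ for some } j\in[n] \text{ minimizing } A_jx/b_j. \tag{2}$$

A solution is *strictly feasible* if it satisfies every constraint of (1) without error. Let $C=\max_i c_iu_i/\min_i c_iu_i$. Inside $O(\cdot)$ we read $\log\log C$ as $\log\log(C+2)$.

Let $\mathrm{OPT}$ be the optimum of (1). Let $\mathrm{OPT}_s$ be the least cost of a feasible solution with at most $s$ non-zero entries, or $\infty$ if there is none. Thus $\mathrm{OPT}_m=\mathrm{OPT}$.

**Theorem 1.** *There is a deterministic algorithm that, given $\omega\in(0,1)$ and $s\in[m]$, either proves that (1) is infeasible or returns a strictly feasible $x$ with $c^\top x\le\exp(\omega)\,\mathrm{OPT}_s$. It makes*

$$O\!\left(s\,\omega^{-2}\log\frac{2m}{s}+\min\{n,\log\log C\}\right)$$

*calls to the oracle (2). Apart from sorting $m$ numbers once, it uses $O(m\log(2s))$ arithmetic operations per call.*

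**Theorem 2.** *The same guarantee can be obtained deterministically with*

$$O\!\left(s\,\omega^{-1}\log\frac{2m}{s\omega}+\min\{n,\log\log C\}\right)$$

*calls and $m\cdot(2m/(s\omega))^{O(s)}$ arithmetic operations per call.*

**Theorem 3.** *Algorithms with the guarantee of Theorem 1 obey the following worst-case lower bounds, whatever their running time.*

*(a) If $\omega\le1/64$ and $s\le\omega m$, a deterministic algorithm needs at least $\frac{s}{32\omega}\ln\frac{2\omega m}{s}$ calls.*

*(b) In the same range, a randomized algorithm that succeeds with probability at least $1/2$ needs $\Omega\big(\frac s\omega\cdot\frac{\log(m/s)}{\log(1/\omega)}\big)$ calls.*

*(c) For $m=s=2$, $n\ge3$ and $C>1$, a deterministic algorithm needs at least $\min\{n-2,\ \log_2\ln C-1\}$ calls on instances with at most $n$ covering constraints.*

*The instances in (a) and (b) have $C=1$ and $\mathrm{OPT}_s=\mathrm{OPT}$.*

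For $\omega\le1/64$ and $s\le\omega^2m$, the first term of Theorem 2 is $\Theta(s\omega^{-1}\log(m/s))$, and it matches (a).

For each fixed $\omega\le1/64$ and all $m\ge1/\omega$, the first term of Theorem 1 is optimal among deterministic algorithms for every $s$. When $s>\omega m$, apply (a) with $\lfloor\omega m\rfloor$ in place of $s$.

**Earlier bounds.** Fleischer [2] solved (1) with $O(m\omega^{-2}\log(mC))$ calls. Garg & Khandekar [1] improved this to $O(m\omega^{-2}\log m+\min\{n,\log\log C\})$. Theorem 1 with $s=m$ implies their bound and removes its factor $\log m$.

Cutting-plane methods [8, 9] can be applied to (1) once the scale of the optimum is known, and they then need $O(m\log(m/\omega))$ calls. Our bounds are smaller when $s$ is much less than $\omega^2m$ (Theorem 1) or $\omega m$ (Theorem 2). For dense solutions and small $\omega$, cutting-plane methods still make fewer calls.

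The method of [4] makes $O(\rho\,\omega^{-2}\log m)$ calls on instances of width $\rho$, and Klein & Young [10] prove lower bounds in terms of the width. Truncating coefficients against a sparse solution would give width $O(s/\omega)$, and hence a dependence of $\omega^{-3}$. We have not seen a support-sensitive bound stated for (1).

A separate line of work treats explicitly given matrices [11–14]. See also [15] for the oracle complexity of packing and covering posed as matrix games.

**An example.** Consider the cut relaxation of survivable network design on a graph $(V,E)$, with positive costs, $u=\mathbf 1$ and integer requirements at most $r$. An optimal vertex has at most $2|V|-1$ fractional entries, by Jain's laminar family argument [16].

It also has at most $r(|V|-1)$ entries equal to one. Each such edge lies in a tight cut, and that cut contains at most $r$ such edges. Hence no such edge remains after $r$ maximal forests are removed from them in succession.

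So $s=\min\{|E|,(r+2)|V|\}$ gives $\mathrm{OPT}_s=\mathrm{OPT}$, and the factor $|E|$ in [1, 2] becomes $O(r|V|)$. More generally, an LP that is solved in order to be rounded need only be compared with the integer optimum. One may then take $s$ to be the support size of that optimum. Our output need not itself be sparse.

**Origins of the ideas.** Bounds that are logarithmic in the number of irrelevant variables go back to Littlestone's Winnow and to the halving algorithm [17]. Brönnimann & Goodrich [18] obtain an analogous number of reweighting steps for unweighted hitting set, at constant-factor accuracy. Gupta et al. [19] use both elimination and multiplicative updates for random-order set cover.

With one step size, our update is the Soft-Bayes rule of Orseau et al. [20]. The way we combine several step sizes follows Gaillard et al. [21]. The inequalities in Section 4 are the residual constraints underlying the knapsack-cover inequalities of Carr et al. [22]. Moving a target value in factors of $\exp(\epsilon)$ is due to Fleischer [7]. The deterministic lower bounds use resisting oracles in the sense of Nemirovski & Yudin [23].

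## 2 The covering LP with upper bounds on the variables

Replace $x_i$ by $c_ix_i$, and rescale $u_i$ and column $i$ of $A$ accordingly. This preserves costs and supports, and one call to the old oracle answers one call to the new. We may therefore assume $c=\mathbf 1$, so that $C=u_{\max}/u_{\min}$.

One call at $x=u$ decides feasibility, since a constraint violated by $u$ is violated by every $x\le u$. From now on the instance is feasible. Since $b>0$, we have $\mathrm{OPT}>0$.

We write $x\wedge u$ for the entrywise minimum and put

$$\Delta=\{w\in\mathbb R^m_+\mid \mathbf 1^\top w=1\},\qquad \epsilon=\omega/6 .$$

### 2.1 Reduction to a game

Both algorithms come from strategies for the following game. In each round the player announces a vector $w\in\Delta$. The opponent answers with a vector $a\in\mathbb R^m_+$ such that $a^\top w<1$. The entries of $a$ are not bounded.

A *witness* for a sequence of rounds is a vector $p\ge0$ with at most $s$ non-zero entries such that

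$$\mathbf 1^\top p\le 1-3\epsilon\qquad\text{and}\qquad a^\top p\ge1\ \text{ for every answer } a. \tag{3}$$

A strategy *wins within $T$ rounds* if no play of $T$ rounds under that strategy has a witness.

In the application, $w$ proposes how to divide a budget among the variables, and $a$ explains why the proposal fails. A sparse solution that is well within the budget gives a witness. Section 5 makes this precise.

## 3 Algorithms for the game

### 3.1 Multiplicative updates

The strategy in Figure 1 keeps several weights for each variable, one for each step size. The larger steps serve the large entries of a witness. They are what reduces $\log m$ to $\log(2m/s)$.

> 1. For $l=0,\dots,\lfloor\log_4s\rfloor$, set $\eta_l:=\epsilon2^l/s$.
> 2. For all $i\in[m]$ and all $l$, set $W_{il}:=W^0_{il}:=\dfrac{s}{\epsilon m\,2^l}$.
> 3. In each round:
>    - Set $v_i:=\sum_l \frac{\eta_l}{1+\eta_l}W_{il}$ for $i\in[m]$, and announce $w:=v/\mathbf 1^\top v$.
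>    - On receiving $a$, set $W_{il}:=W_{il}\cdot\dfrac{1+\eta_la_i}{1+\eta_l}$ for all $i$ and $l$.

**Fig. 1.** The multiplicative strategy

**Lemma 1.** *The strategy in Figure 1 wins within $\lfloor 4s\epsilon^{-2}\ln(5m/s)\rfloor+1$ rounds. It uses $O(m\log(2s))$ operations per round.*

*Proof.* The operation count is immediate. In one round the total weight changes by

$$\sum_{i,l}W_{il}\frac{\eta_l(a_i-1)}{1+\eta_l}=(\mathbf 1^\top v)(a^\top w-1)<0 .$$

Hence, at all times,

$$\sum_{i,l}W_{il}\le\sum_{i,l}W^0_{il}\le 2s/\epsilon. \tag{4}$$

Suppose that a play of $t$ rounds has a witness $p$, with support $S$. For $i\in S$, let $l(i)$ be the largest integer $l\ge0$ with $4^l\le\max\{1,sp_i\}$. Since $p_i\le1$, this is one of the indices used in Figure 1. We have $2^{l(i)}\le1+sp_i$, and therefore

$$sp_i<4^{l(i)+1},\qquad \sum_{i\in S}2^{l(i)}\le2s,\qquad \sum_{i\in S}\eta_{l(i)}\le2\epsilon. \tag{5}$$

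Define

$$\pi_i=1+\frac{p_i}{\eta_{l(i)}},\qquad \Phi=\sum_{i\in S}\pi_i\ln\frac{W_{i,l(i)}}{W^0_{i,l(i)}} .$$

Initially $\Phi=0$.

*Claim.* Every round increases $\Phi$ by at least $\epsilon$.

To see this, fix $i\in S$ and write $\eta=\eta_{l(i)}$. The inequality $\ln(1+y)\ge y/(1+y)$ gives

$$\pi_i\ln(1+\eta a_i)\ \ge\ \frac{p_ia_i+\eta a_i}{1+\eta a_i}\ \ge\ \min\{p_ia_i,1\}. \tag{6}$$

The last step holds because the middle expression is a weighted average of $p_ia_i$ and $1$. In particular, (6) holds however large $a_i$ is. Since $a^\top p\ge1$, the right-hand sides of (6) sum to at least $1$ over $S$.

On the other hand, (3) and (5) give

$$\sum_{i\in S}\pi_i\ln(1+\eta_{l(i)})\le\sum_{i\in S}(\eta_{l(i)}+p_i)\le1-\epsilon .$$

The increase in $\Phi$ is the difference of these two sums, which proves the claim.

We now bound $\Phi$ from above. Let $\Lambda=\ln(5m/s)$, so that $\Lambda>\ln4>1$. For $i\in S$ and $l=l(i)$, (5) gives $\pi_i\le1+4\cdot2^l/\epsilon\le5\cdot2^l/\epsilon$. Thus

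$$\ln\frac{\pi_i}{W^0_{il}}\le\ln\frac{5\cdot4^l\,m}{s}\le(1+l)\Lambda\le2^l\Lambda .$$

Also $\pi_i\ln(W_{il}/\pi_i)\le W_{il}$. Combining these bounds with (4) and (5), we obtain

$$\Phi\le\Lambda\sum_{i\in S}2^{l(i)}\pi_i+\frac{2s}{\epsilon}
=\Lambda\sum_{i\in S}\Big(2^{l(i)}+\frac{sp_i}{\epsilon}\Big)+\frac{2s}{\epsilon}
\le\Lambda\Big(2s+\frac s\epsilon\Big)+\frac{2s}\epsilon\le\frac{4s\Lambda}{\epsilon}.$$

By the claim $\epsilon t\le\Phi$, so $t\le4s\Lambda/\epsilon^2$. ∎

### 3.2 Elimination

With more computation, the player can keep track of whole sparse vectors instead of single variables. This saves a factor of about $1/\epsilon$.

**Lemma 2.** *There is a strategy that wins within $\big\lfloor\frac{s}{2\epsilon}\ln\frac{2e^2m}{s\epsilon}\big\rfloor+1$ rounds. It uses $m\cdot(2m/(s\omega))^{O(s)}$ operations per round.*

*Proof.* Let $Z$ be the set of vectors $z\ge0$ that have at most $s$ non-zero entries, all of them integer multiples of $\epsilon/s$, and that satisfy $\mathbf 1^\top z\le1-2\epsilon$. Choosing first $s$ positions and then the entries in them shows that

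$$|Z|\le\binom ms\binom{\lfloor s/\epsilon\rfloor+s}{s}\le\Big(\frac{2e^2m}{s\epsilon}\Big)^s .$$

The player maintains the set $Z'$ of those $z\in Z$ that satisfy $a^\top z\ge1$ for all answers so far. If $Z'$ is empty, the player announces any $w\in\Delta$. Otherwise let $\bar z$ be the average of $Z'$. The player announces any $w\in\Delta$ with $w\ge\bar z/(1-2\epsilon)$.

Let $a$ be the answer. The numbers $a^\top z$ for $z\in Z'$ are non-negative, and their average is

$$a^\top\bar z\le(1-2\epsilon)\,a^\top w<1-2\epsilon .$$

By Markov's inequality, less than a fraction $1-2\epsilon$ of $Z'$ survives the round.

Suppose that a play of $t$ rounds has a witness. Round each of its entries up to a multiple of $\epsilon/s$. This adds at most $\epsilon$ to its sum, so the result lies in $Z$, and it survives every round. Hence $1\le|Z|\exp(-2\epsilon t)$, which gives the bound on $t$. Each round takes $O(m|Z|)$ operations. ∎

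## 4 Implementing the opponent

We never scale a point up to make it feasible, because that could break the upper bounds. Instead we truncate each proposal at $u$ and test the truncated point. A failed test gives a legal answer in the game.

**Lemma 3.** *Let $\lambda>0$, $w\in\Delta$ and $x=(\lambda w)\wedge u$. One oracle call and $O(m)$ operations either show that $x$ is feasible for (1), or produce $a\in\mathbb R^m_+$ such that*

$$a^\top w<1\qquad\text{and}\qquad a^\top z\ge\lambda\ \text{ for every feasible } z .$$

*Proof.* Call the oracle at $x$. If the returned row satisfies $A_jx\ge b_j$, then $x$ is feasible. Otherwise put

$$F=\{i\mid\lambda w_i\ge u_i\},\qquad b'=b_j-\sum_{i\in F}A_{ji}u_i .$$

The violation says that $b'>\lambda\sum_{i\notin F}A_{ji}w_i\ge0$. Set $a_i=\lambda A_{ji}/b'$ for $i\notin F$, and $a_i=0$ for $i\in F$. Then $a^\top w<1$.

A feasible $z$ has $z\le u$ and $A_jz\ge b_j$. Hence $\sum_{i\notin F}A_{ji}z_i\ge b'$, that is, $a^\top z\ge\lambda$. ∎

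### 4.1 Computing a starting solution

The next lemma plays the role of the preprocessing step in [1]. It is the only source of the additive term.

**Lemma 4.** *A feasible solution of cost at most $2m\cdot\mathrm{OPT}$ can be found with $O(1+\min\{n,\log\log C\})$ oracle calls.*

*Proof.* Put $x(\alpha)=(\alpha\mathbf 1)\wedge u$, and let $\alpha^*\le u_{\max}$ be the least $\alpha\ge0$ for which $x(\alpha)$ is feasible. An optimum solution is entrywise at most $x(\mathrm{OPT})$, so $\alpha^*\le\mathrm{OPT}$. The cost of $x(\alpha)$ is at most $m\alpha$. It therefore suffices to find some $\alpha\in[\alpha^*,2\alpha^*]$. We give two methods.

*Using few rows.* Start at $\alpha=0$. While the oracle returns a row violated by $x(\alpha)$, raise $\alpha$ to the least value at which that row is satisfied. Once $u$ is sorted, this takes $O(m)$ operations. We always have $\alpha\le\alpha^*$, and a row that has been repaired stays satisfied. So we reach $\alpha^*$ within $n+1$ calls.

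*Using a small ratio.* Call the oracle at $u_{\min}\mathbf 1$, and let $j$ be the returned row. If this point is feasible, then $\alpha^*=b_j/(A_j\mathbf 1)$, because $x(\alpha)=\alpha\mathbf 1$ for $\alpha\le u_{\min}$.

Otherwise $\alpha^*\in(u_{\min},u_{\max}]$. Binary search over the values $2^ku_{\min}$ with $0\le k\le\lceil\log_2C\rceil$ then finds a suitable $\alpha$ with $O(1+\log\log C)$ calls.

Run the two methods in alternation, and stop when either finishes. ∎

## 5 Algorithm for solving (1)

Fix a strategy that wins within $T$ rounds. Figure 2 shows the complete algorithm for a feasible instance.

> 1. Let $\bar x$ be the solution given by Lemma 4.
> 2. While fewer than $T$ rounds have been played:
>    - Set $\lambda:=\exp(-\epsilon)\,\mathbf 1^\top\bar x$, and let $w$ be the player's current announcement.
>    - Apply Lemma 3 to $\lambda$ and $w$.
>    - If $(\lambda w)\wedge u$ is feasible, set $\bar x:=(\lambda w)\wedge u$. No round is played.
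>    - Otherwise give $a$ to the player. This completes one round.
> 3. Output $\bar x$.

**Fig. 2.** The covering algorithm. The game is not restarted when $\lambda$ changes.

**Bounding the number of oracle calls.** A call in step 2 that finds a feasible point divides the cost of $\bar x$ by at least $\exp(\epsilon)$. This cost starts at no more than $2m\cdot\mathrm{OPT}$ and never falls below $\mathrm{OPT}$. Hence there are at most $\epsilon^{-1}\ln(2m)$ such calls.

Every other call in step 2 completes a round. The total number of calls is therefore at most

$$T+\epsilon^{-1}\ln(2m)+O(1+\min\{n,\log\log C\}). \tag{7}$$

The function $s\ln(2m/s)$ is concave on $[1,m]$ and is at least $\ln(2m)$ at both ends. So the second term of (7) is at most $s\epsilon^{-1}\ln(2m/s)$. Taking $T$ from Lemma 1 gives the bounds of Theorem 1, and taking it from Lemma 2 gives those of Theorem 2.

**Proving feasibility and near-optimality.**

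**Lemma 5.** *The output is strictly feasible and costs at most $\exp(\omega)\,\mathrm{OPT}_s$.*

*Proof.* Every value taken by $\bar x$ is feasible, by Lemmas 3 and 4. Let $U$ be the cost of the output. The cost of $\bar x$ only decreases, so every round was played with $\lambda\ge\exp(-\epsilon)U$.

Let $z$ be any feasible solution with at most $s$ non-zero entries, and put $p=\exp(\epsilon)z/U$. By Lemma 3, $a^\top p\ge1$ for each of the $T$ answers. The play has no witness, so $p$ must violate the other condition in (3). That is, $\mathbf 1^\top p>1-3\epsilon$. Therefore

$$U<\frac{\exp(\epsilon)}{1-3\epsilon}\,\mathbf 1^\top z\le\exp(6\epsilon)\,\mathbf 1^\top z=\exp(\omega)\,\mathbf 1^\top z .$$

Here we used $-\ln(1-y)\le 2y\ln2$ for $0\le y\le1/2$, with $y=3\epsilon$. ∎

This proves Theorems 1 and 2.

If no bound on the support is known, run step 2 for $s=1,2,4,\dots$, ending with $s=m$, and carry $\bar x$ from each run to the next. The numbers of rounds sum geometrically. For every $s$, the current $\bar x$ then meets the guarantee after the number of calls stated in the theorem, up to a constant factor. Knowledge of $s$ is needed only to decide when to stop.

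## 6 Lower bounds

We now prove Theorem 3. In parts (a) and (b), all entries of $b$, $c$ and $u$ equal one, and variables left over by the construction appear in no constraint. We use the inequality $\exp(\omega)<1+2\omega$.

### 6.1 Deterministic algorithms

Put $\beta=4\omega\le1/16$ and $N=\lfloor m/s\rfloor$. Then $\beta N\ge2\omega m/s\ge2$. Form $s$ disjoint blocks of $N$ variables each. Every row will belong to one block $B$ and have the form

$$\sum_{i\in B}(1-d_i)x_i\ge1,\qquad d\in[0,1]^B. \tag{8}$$

For each block the adversary keeps a set $R\subseteq B$ of *live* variables, initially all of $B$. The block is *open* if $\beta|R|\ge1$, and *closed* otherwise. Define

$$\mathcal D(R)=\Big\{d\in[0,1]^B\ \Big|\ d_i=\beta\text{ for } i\notin R,\ \ \sum_{i\in R}d_i=\beta|R|\Big\}.$$

This set contains $\beta\mathbf 1$. Moreover, $R'\subseteq R$ implies $\mathcal D(R')\subseteq\mathcal D(R)$.

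Given $x$, the *candidate* of an open block is the row (8) for a $d\in\mathcal D(R)$ that maximizes $\sum_{i\in B}d_ix_i$. We choose $d$ greedily, so that it is non-zero on at most $\lceil\beta|R|\rceil\le2\beta|R|$ live variables.

To *create* a candidate is to add it to the instance and delete those variables from $R$. Thus $R$ never becomes empty, and every created row has coefficient one on all live variables of its block.

On a query $x$, the adversary looks at the existing rows and at the candidates of the open blocks. It returns one with the least left-hand side, creating it if it is a candidate.

These answers remain valid later. Any row created afterwards lies in the current set $\mathcal D(R)$ of a currently open block. Its left-hand side at $x$ is therefore at least that of the block's candidate.

Suppose that the algorithm outputs $x$ while $k$ blocks are open. Complete the instance by creating the candidate for $x$ in each of them. Every block now has a row, so every feasible solution spends at least one in each block. Setting one live variable per block to one is feasible. Hence $\mathrm{OPT}_s=\mathrm{OPT}=s$.

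In each of the $k$ blocks, feasibility of $x$ and the fact that $\beta\mathbf 1\in\mathcal D(R)$ give

$$1\le\sum_{i\in B}(1-d_i)x_i\le(1-\beta)\sum_{i\in B}x_i .$$

So $x$ costs at least $s+\beta k$. The guarantee says that it costs less than $s+2\omega s=s+\beta s/2$. Thus more than $s/2$ blocks were closed during the run.

Each creation multiplies $|R|$ by at least $1-2\beta\ge\exp(-4\beta)$. Closing a block therefore takes at least $\ln(\beta N)/(4\beta)$ creations. A call causes at most one creation, so the number of calls is at least

$$\frac s2\cdot\frac{\ln(\beta N)}{4\beta}\ge\frac{s}{32\omega}\ln\frac{2\omega m}{s}.$$

This proves (a).

### 6.2 Randomized algorithms

Put $k=\lfloor1/(4\omega)\rfloor\ge16$ and $h=\lfloor\log_k(m/s)\rfloor\ge1$. Use variables $x_{g,y}$ with $g\in[s]$ and $y\in[k]^h$. For each $g$, choose a hidden word $y^g\in[k]^h$ uniformly and independently. Associate with each triple $(g,l,v)\in[s]\times[h]\times[k]$ the row

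$$\sum_{y:\,y_l\ne v}x_{g,y}\ge1 .$$

Include this row in the instance exactly when $v\ne y^g_l$. Setting $x_{g,y^g}=1$ for all $g$ is feasible, and every feasible solution spends at least one for each $g$. So $\mathrm{OPT}_s=\mathrm{OPT}=s$.

An oracle call can be simulated as follows. Sort all triples by the left-hand sides of their rows, breaking ties in a fixed way. In this order ask "is $y^g_l=v$?" until the first negative answer, and return that row. A run with $q$ calls thus learns only the answers to such questions, and at most $q$ of these answers are negative.

We next show that a successful output $x$ reveals many hidden letters. Write $\sum_yx_{g,y}=1+\delta_g$. Then $\delta_g\ge0$ and $\sum_g\delta_g\le2\omega s\le s/(2k)$. Hence $\delta_g<1/k$ for at least half of the values of $g$.

For such a $g$ and any $l$, each wrong letter $v$ satisfies

$$\sum_{y:\,y_l=v}x_{g,y}\le\delta_g<1/k .$$

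The $k$ sums of this form add up to at least one, so the largest belongs to $y^g_l$. Guessing the letter with the largest sum therefore recovers at least $sh/2$ of the $sh$ hidden letters.

After the run, continue to ask about each letter that has not been found. Ask about the guess first and then about the remaining values. Let $J_{g,l}$ be the number of distinct wrong values tried for $y^g_l$ before the right one. Given the past, a letter that has not been found is uniform on its untried values. So $J_{g,l}$ is uniform on $\{0,\dots,k-1\}$.

By Markov's inequality, with probability at least $3/4$, at most $sh/4$ letters have $J_{g,l}<\lfloor k/16\rfloor$. The algorithm succeeds with probability at least $1/2$, so both events occur in some run.

If a letter is guessed correctly, all its $J_{g,l}$ negative answers were received during the run. In a run where both events occur, we therefore have

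$$q\ge\frac{sh}{4}\Big\lfloor\frac k{16}\Big\rfloor=\Omega\Big(\frac s\omega\cdot\frac{\log(m/s)}{\log(1/\omega)}\Big).$$

This proves (b).

### 6.3 The additive term

Let $c=(1,1)$ and $u=(1,C)$. The instance contains the row $x_1\ge1$, and rows of the form

$$(1-\delta)x_1+(\delta/t)\,x_2\ge1,\qquad 0<\delta\le1/2,\quad 1\le t\le C. \tag{9}$$

Every feasible solution has $x_1=1$, and (9) then reads $x_2\ge t$. So the optimum is one plus the largest $t$ that occurs.

Begin with one row (9) having $t=1$, and put $t^-=1$ and $t^+=C$. Throughout, $t^-$ is the largest $t$ used so far, and all future rows will have $t\le t^+$. On a query $x$, let $\mu=\sqrt{t^-t^+}$.

- If $x_2\ge\mu x_1$, set $t^+=\mu$ and return the row $x_1\ge1$. Every present or future row (9) has left-hand side at least $x_1$ at this query, so the answer stays valid.
- Otherwise create a row (9) with $t=\mu$, set $t^-=\mu$, and return an existing row with the least left-hand side. That value is $(1-\theta)x_1$ for some $\theta>0$. Choose $\delta<\theta$ in all later rows, so that this answer also stays valid.

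After $q$ calls there are at most $q+2$ rows, and $t^+/t^-=C^{2^{-q}}$. Suppose that the algorithm stops with $q\le n-3$. The adversary may leave the instance as it is, or add one more row with $t=t^+$. The output must serve both instances, so

$$1+t^+\le\exp(\omega)(1+t^-)<2e\,t^- .$$

It follows that $2^{-q}\ln C<2$, that is, $q>\log_2\ln C-1$. This proves (c) and completes the proof of Theorem 3. ∎

## 7 Conclusion

A strictly feasible, near-optimal solution of a covering LP with upper bounds can be found with a number of oracle calls governed by the support size of a good solution. The remaining variables contribute only a logarithm. For $\omega\le1/64$ and $s\le\omega^2m$, the deterministic bound $\Theta(s\omega^{-1}\log(m/s))$ is tight, apart from the additive term, which is needed in its own right.

Two gaps remain. We reach the dependence $\omega^{-1}$ only in time exponential in $s$, and we do not know whether polynomial time suffices. Also, for $\omega^2m<s\le\omega m$, Theorems 2 and 3(a) differ by a factor of up to $O(\log(1/\omega))$.
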